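\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{On Forbidden Homomorphisms and Improvements of\\ Sidorenko's Bound for Complete Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize \noindent {\bf Abstract.}
Sidorenko's lower bound on the number of homomorphisms from $K_{s,t}$ to a graph $G$ improves by the factor $2^{(s-1)(t-1)}$ if $G$ is bipartite. This work determines how far bipartiteness can be relaxed. For a family $\cH$ of nonbipartite graphs, let $\gamma_{s,t}(\cH)$ be the best factor that is valid for all graphs $G$, of any edge density, to which no member of $\cH$ has a homomorphism. The full factor survives for all $s,t$ if and only if some member of $\cH$ has a homomorphism to the pentagon. If $\cH$ has triangle-free members, and $r+1$ is their least chromatic number, then $\gamma_{s,t}(\cH)^{1/(st)}\to r/(r-1)$ as $s,t\to\infty$. Members that contain a triangle have no effect on $\gamma_{s,t}(\cH)$. The last assertion rests on our main construction: whenever $p_n\to0$ and $p_n=n^{-o(1)}$, there are $n$-vertex graphs without a single triangle in which every fixed triangle-free graph has asymptotically the same number of homomorphisms as in the binomial random graph of density $p_n$.

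\vspace*{0.1cm}
\noindent {\bf 2020 Mathematics Subject Classification (MSC).} 05C35, 05C60, 05C80, 94A17.\par}

\section{Introduction}

A graph $G$ with $n$ vertices and $pn^2/2$ edges receives at least $p^{st}n^{s+t}$ homomorphisms from the complete bipartite graph $K_{s,t}$. This is a classical case of Sidorenko's inequality \cite{Sid93}, and random graphs show that it is asymptotically tight. It also has a short proof by Shannon entropy (see \cite{Sze15} and Section~5.5 of \cite{Zhao23}).

Sason \cite{Sas25} used entropy to bound the same count when $G$ is bipartite, and observed that his bound is at least $2^{st-s-t}$ times that of Sidorenko. Refinements, again for bipartite $G$, appear in \cite{Sas25b}. The gain is exponential in the number of edges of $K_{s,t}$, and it does not deteriorate when $G$ is sparse. Since a bipartite graph is one that avoids all odd cycles, this comparison leads one to ask which of the odd cycles are responsible for the gain, and what is gained by forbidding other graphs.

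The decisive case is the triangle, where the question meets the theory of sparse quasirandom graphs. At constant density, a graph with the random number of 4-cycles has the random number of triangles \cite{CGW89}. At density $\Theta(n^{-1/3})$, Alon's graphs \cite{Alon94} have the random number of 4-cycles and no triangles. They show that nothing is gained for $K_{2,2}$ by forbidding triangles, but they exceed Sidorenko's bound for $K_{2,4}$ by an unbounded factor. For densities $n^{-o(1)}$, Bollob\'as and Riordan \cite[Conjecture~3.21]{BR09} conjectured that the random number of 4-cycles forces the random number of triangles, provided that all normalized subgraph counts stay bounded. Sah, Sawhney, Tidor, and Zhao \cite{SSTZ21} refuted this with tensor powers of complete graphs, in which the number of triangles is $e^{-1}+o(1)$ times the random one. Theirs is the closest earlier construction. Higher powers reduce the constant, but every edge still lies in many triangles, so the example does not decide whether triangles can be absent.

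The main construction of this paper shows that they can. For every density $p_n\to0$ with $p_n=n^{-o(1)}$, we obtain triangle-free graphs in which every fixed triangle-free graph has asymptotically its random count. Hence the hypotheses of Bollob\'as and Riordan do not force even one triangle. Hence also, for every $s$ and $t$, Sidorenko's bound admits no constant-factor improvement on the class of triangle-free graphs.

Two entropy-based lower bounds complete the picture. First, forbidding the triangle and the pentagon already gives the whole gain that is available for bipartite graphs. Second, forbidding homomorphisms from a triangle-free graph of chromatic number $r+1\geq3$ gives the gain $\bigl(\frac{r}{r-1}-o(1)\bigr)^{st}$ as $s,t\to\infty$. Together with the construction, this determines the exponential order of the gain for every forbidden family of nonbipartite graphs. The answer resembles the Erd\H{o}s--Stone--Simonovits theorem, except that only the triangle-free members of the family count.

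Section~\ref{sec:prelim} formulates the problem and collects the tools. Section~\ref{sec:pentagon} treats the pentagon, Section~\ref{sec:triangle} contains the construction, and Section~\ref{sec:rate} derives the exponential order in terms of the chromatic number.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Counting graph homomorphisms}

Graphs are finite and simple, and a graph is nonempty if it has an edge. We write $v(F)$, $e(F)$, $\Delta(F)$, and $\chi(F)$ for the order, size, maximum degree, and chromatic number of $F$. The number of homomorphisms from $F$ to $G$ is $\hom(F,G)$, and $[n]\triangleq\{1,\ldots,n\}$. Logarithms are natural, $\Ent$ denotes Shannon entropy, and $I$ denotes mutual information.

\begin{definition}[Improvement Factor]
For a nonempty graph $G$ on $n$ vertices, with edge density $p\triangleq 2e(G)/n^2$, let
\[
R(F,G)\triangleq\frac{\hom(F,G)}{p^{e(F)}\,n^{v(F)}}.
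\]
Let $\cH$ be a possibly infinite family of nonbipartite graphs. A nonempty graph $G$ is {\em admissible} for $\cH$ if $\hom(H,G)=0$ for all $H\in\cH$. We define
\[
\gamma_{s,t}(\cH)\triangleq\inf\bigl\{R(K_{s,t},G):\ G\text{ is admissible for }\cH\bigr\},\qquad s,t\in\mathbb{N},
\]
and write $\gamma_{s,t}(H)$ if $\cH=\{H\}$.
\end{definition}

The graph $K_2$ is always admissible. Together with Sidorenko's bound, this gives
\begin{equation}
\label{eq:range}
1\leq\gamma_{s,t}(\cH)\leq R(K_{s,t},K_2)=2^{(s-1)(t-1)}.
\end{equation}
The comparison in \cite{Sas25} says that $\gamma_{s,t}(\cH)\geq2^{st-s-t}$ if $\cH$ consists of all odd cycles. For that family, the remaining factor of~2 is recovered by counting both ways of matching the sides of $K_{s,t}$ with those of $G$ (see also \cite{Sas25b}).

\begin{question}
Where does $\gamma_{s,t}(\cH)$ lie in the range \eqref{eq:range} for a general family $\cH$?
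\end{question}

\subsection{Kernels and grid norms}

A {\em kernel} is a symmetric function $U\colon\Omega\times\Omega\to\mathbb{R}$, where $\Omega$ is a finite probability space whose points have positive probability. With independent random points $x_v\in\Omega$, let
\[
\tau(F,U)\triangleq\E\prod_{uv\in E(F)}U(x_u,x_v).
\]
If $U_G$ is the adjacency matrix of $G$ divided by $p$, and the vertices are equiprobable, then $\E U_G=1$ and $\tau(F,U_G)=R(F,G)$. For a partition $\cP$ of $\Omega$, the kernel $U_\cP$ is obtained by averaging $U$ over each product of two parts.

For a nonnegative function $U$ on a product of two finite probability spaces, let
\[
\|U\|_{s,t}\triangleq\biggl(\E\prod_{i=1}^s\prod_{j=1}^tU(x_i,y_j)\biggr)^{1/(st)}.
\]
Thus $\|U\|_{s,t}^s$ is the $L^t$-norm of the function $\E_y\prod_{i=1}^sU(x_i,y)$ of $x_1,\ldots,x_s$. By Jensen's inequality, it is nondecreasing in $t$, and it does not increase if $U$ is averaged in its first variable over the parts of a partition. The same holds with the two variables interchanged. Consequently,
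\begin{equation}
\label{eq:monotone}
\E U\leq\|U\|_{s,t}\leq\|U\|_{s',t'}\qquad(s\leq s',\ t\leq t'),
\end{equation}
and every nonnegative kernel satisfies
\begin{equation}
\label{eq:step}
\|U_\cP\|_{s,t}\leq\|U\|_{s,t}.
\end{equation}

\subsection{Three known results}

The following results are used only in Section~\ref{sec:rate}.

\begin{proposition}[Sah, Sawhney, Stoner, and Zhao, \cite{SSSZ20}]
\label{prop:reverse}
Let $F$ be a triangle-free graph with degrees $(d_v)$, and let $U_{uv}$, for $uv\in E(F)$, be nonnegative kernels on $\Omega$. Then,
\[
\E\prod_{uv\in E(F)}U_{uv}(x_u,x_v)\leq\prod_{uv\in E(F)}\|U_{uv}\|_{d_u,d_v}.
\]
\end{proposition}

\begin{proposition}[Frieze and Kannan, \cite{FK99}]
\label{prop:FK}
For every $\varepsilon>0$ there is an integer $N$ such that every kernel $0\leq\phi\leq1$ has a partition $\cP$ with at most $N$ parts for which
\[
\bigl|\E[(\phi-\phi_\cP)(x,y)\,a(x)\,b(y)]\bigr|\leq\varepsilon\qquad\text{for all }a,b\colon\Omega\to[-1,1].
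\]
\end{proposition}

\begin{proposition}[Supersaturation, \cite{ES46,ES83}]
\label{prop:ES}
If $\chi(H)=r+1\geq3$ and $\varepsilon>0$, then there is $\delta>0$ such that $\tau(H,W)\geq\delta$ for every kernel $0\leq W\leq1$ with $\E W\geq1-\frac1r+\varepsilon$.
\end{proposition}

\section{Graphs without triangles and pentagons}
\label{sec:pentagon}

A graph is admissible for $C_5$ if and only if it is nonempty and has no cycle of length 3 or~5. The next proof uses the same random homomorphism as \cite{Sas25}, together with a lower bound on the mutual information between two neighbors of a random vertex. Disjointness of supports, which gives that bound, also drives an entropy proof of Tur\'an's theorem by Chao and Yu \cite{CY24}.

\begin{proposition}
\label{prop:pentagon}
Let $G$ be a nonempty graph on $n$ vertices, with edge density $p$ and no cycle of length 3 or~5. Then, for all $s,t\in\mathbb{N}$,
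\[
\hom(K_{s,t},G)\geq2^{(s-1)(t-1)}\,p^{st}\,n^{s+t}.
\]
\end{proposition}

\begin{proof}\leavevmode
\begin{itemize}
\item Let $Z_0,Z_1,Z_2,Z_3$ be the simple random walk on $G$, started from the distribution $\pi$ that is proportional to the degrees. Then, $\Ent(Z_0,Z_1)=\log(pn^2)$ and $h\triangleq\Ent(Z_0)\leq\log n$.

\item Let $S_j$ be the support of $(Z_0,Z_j)$. By Jensen's inequality, $I(Z_0;Z_j)\geq-\log\,(\pi\times\pi)(S_j)$. The sets $S_2$ and $S_3$ are disjoint because $G$ has no closed walk of length~5, so one of them has measure at most $\frac12$. Since $I(Z_0;Z_2)\geq I(Z_0;Z_3)$ by the data-processing inequality, in either case
\begin{equation}
\label{eq:bit}
I(Z_0;Z_2)\geq\log2.
\end{equation}

\item Let $X\sim\pi$, and let $Y^t=(Y_1,\ldots,Y_t)$ consist of conditionally independent uniform neighbors of $X$. By reversibility, $(Y_1,Y_j)$ is distributed as $(Z_0,Z_2)$ for $j\geq2$. The chain rule and \eqref{eq:bit} give
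\begin{align}
\Ent(X,Y^t)&=t\log(pn^2)-(t-1)h,\label{eq:star}\\
\Ent(Y^t)&\leq\Ent(Y_1)+\sum_{j=2}^t\Ent(Y_j\mid Y_1)\leq th-(t-1)\log2.\label{eq:leaves}
\end{align}

\item Given $Y^t$, draw $X_1,\ldots,X_s$ independently from the conditional law of $X$. Every $X_i$ is adjacent to every $Y_j$, so
\begin{align}
\log\hom(K_{s,t},G)&\geq\Ent(X_1,\ldots,X_s,Y^t)\nonumber\\
&=s\Ent(X,Y^t)-(s-1)\Ent(Y^t)\label{eq:c1}\\
&\geq st\log(pn^2)-(2st-s-t)h+(s-1)(t-1)\log2,\label{eq:c2}
\end{align}
where \eqref{eq:c1} holds by conditional independence, and \eqref{eq:c2} holds by \eqref{eq:star} and \eqref{eq:leaves}. Substituting $h\leq\log n$ completes the proof.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}
A family $\cH$ of nonbipartite graphs satisfies $\gamma_{s,t}(\cH)=2^{(s-1)(t-1)}$ for all $s,t\in\mathbb{N}$ if and only if one of its members has a homomorphism to $C_5$. In particular, any single odd cycle of length at least~5 suffices.
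\end{corollary}

\begin{proof}
If there is such a member, then Proposition~\ref{prop:pentagon} applies to every admissible graph, and it matches \eqref{eq:range}. Otherwise, $C_5$ is admissible, and $R(K_{2,2},C_5)=\frac{30}{16}<2$.
\end{proof}

\section{Triangle-free graphs with random homomorphism counts}
\label{sec:triangle}

This section shows that the one remaining odd cycle gives no gain at all.

\begin{proposition}
\label{prop:main}
Let $p_n\in(0,1)$ satisfy $p_n\to0$ and $p_n=n^{-o(1)}$. Then, there are triangle-free graphs $G_n$ on $n$ vertices such that, for every fixed triangle-free graph $F$,
\begin{equation}
\label{eq:main}
\hom(F,G_n)=(1+o(1))\,p_n^{e(F)}\,n^{v(F)}.
\end{equation}
\end{proposition}

We first solve a weighted tripartite version of the problem.

\begin{definition}[Systems and Patterns]
A {\em system} consists of finite probability spaces $\Omega_X,\Omega_Y,\Omega_Z$ and a nonnegative weight for every two points from different spaces. It is {\em triangle-free} if every $(x,y,z)\in\Omega_X\times\Omega_Y\times\Omega_Z$ contains a pair of weight zero. A {\em pattern} is a graph $F$ whose vertices are partitioned into three possibly empty independent sets $X,Y,Z$. Its {\em density} is the expected product of the weights of its edges, when each vertex receives an independent random point of the corresponding space.
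\end{definition}

In Sections~\ref{sub:base} and~\ref{sub:tree}, an integer $k\geq3$ is fixed, an integer $q$ tends to infinity, and
\[
L\triangleq q^k,\qquad m\triangleq q^{k+2}.
\]
Implicit constants depend only on $k$.

The construction starts from a triangle-free system that is accurate on two of its sides, but whose error on the third side may be as large as $\exp(O(L/q))$. Copies of this system are then placed at the leaves of a tree. Each level of the tree halves the probability that the large error occurs. The small errors are governed by a critical branching process, and they remain small for a number of levels of order $qL$. A tree of depth $L$ therefore controls both errors.

\subsection{An unbalanced system}
\label{sub:base}

The {\em base system} has the uniform spaces $\Omega_X=\Omega_Z=[q]^m$ and $\Omega_Y=[m]\times[q]$. Its weights are as follows:
\begin{itemize}
\item A word $w$ in $\Omega_X$ or $\Omega_Z$ and a point $(i,a)\in\Omega_Y$ have weight $q$ if $w_i=a$, and weight zero otherwise.
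\item Words $x\in\Omega_X$ and $z\in\Omega_Z$ have weight $\bigl(\frac q{q-1}\bigr)^m$ if they differ in every coordinate, and weight zero otherwise.
\end{itemize}
The second rule is the normalized tensor power of $K_q$ that is used in \cite{SSTZ21}, here with a much larger exponent. The system is triangle-free, since two words that have positive weight with $(i,a)$ agree in coordinate $i$. Let $\tau_0$ denote density in the base system.

\begin{lemma}
\label{lem:base}
Let $F$ be a triangle-free pattern with at most $k$ vertices, and let $j\triangleq|X\cup Z|$.
\begin{enumerate}
\item If $j\leq1$, or if $X\cup Z$ consists of two adjacent vertices, then $\tau_0(F)=1$.
\item If $j\geq2$ and no edge joins $X$ to $Z$, then $1\leq\tau_0(F)\leq1+O(q^{j-1}/m)$.
\item In all cases, $\tau_0(F)\leq\exp(O(L/q))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Item~1, each vertex of $Y$ has degree at most one. The mean weight between a fixed word and a random point of $\Omega_Y$ is~1, so these vertices can be integrated out. The mean weight between two random words is also~1.

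For Item~2, condition on the coordinates in $[m]$ that are chosen by the vertices of $Y$, and let $Y_i$ be the set of vertices that choose $i$. Different coordinates contribute independently. For $Y_i\neq\varnothing$, let $F_i$ be the subgraph induced on $X\cup Z\cup Y_i$, and let $c_i$ be its number of components. Its vertices carry independent uniform letters of $[q]$, and all its weights are positive exactly when the letters are constant on components. Its contribution is therefore
\[
q^{\,e(F_i)-v(F_i)+c_i}.
\]
The exponent is the cycle rank of a subgraph of $K_{j,|Y_i|}$, so it lies between $0$ and $(j-1)(|Y_i|-1)$. Hence the conditional density lies between $1$ and $q^{(j-1)\kappa}$, where $\kappa$ counts the vertices of $Y$ that repeat the coordinate of an earlier vertex. Given the earlier choices, each vertex does so with probability at most $k/m$. This yields
\[
1\leq\tau_0(F)\leq\bigl(1+kq^{j-1}/m\bigr)^k=1+O(q^{j-1}/m).
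\]

For Item~3, bound the weight of each edge that meets $Y$ by $q$. This gives $\tau_0(F)\leq q^{k^2}\tau(F',1+D)^m$, where $F'$ is the bipartite graph induced on $X\cup Z$, and $D$ is the kernel on $[q]$ that equals $-1$ on the diagonal and $\frac1{q-1}$ elsewhere. Note that
\[
|D|\leq1,\qquad\E_bD(a,b)=0,\qquad\E_b|D(a,b)|=2/q\qquad(a\in[q]).
\]
Expand $\tau(F',1+D)$ over the subsets of $E(F')$. The empty subset contributes~1, and a subset with a vertex of degree one contributes zero. Any other subset contains a cycle of length at least~4, and hence a path with three edges, so its contribution is at most $(2/q)^3$. Consequently,
\[
\tau_0(F)\leq q^{k^2}\exp(O(m/q^3))=\exp(O(L/q)).\qedhere
\]
\end{proof}

\subsection{Balancing the errors on a tree}
\label{sub:tree}

A {\em site} is a word $\sigma=((a_1,b_1),\ldots,(a_L,b_L))$ over the alphabet $\{0,1\}^2$. A {\em strategy} is a map $f$ from the words of length less than $L$ over this alphabet to $\{0,1\}$. Writing $\sigma_{<\ell}$ for the prefix of length $\ell-1$, the {\em row set} and the {\em column set} of $f$ are, respectively,
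\[
\{\sigma:\ a_\ell=f(\sigma_{<\ell})\text{ for all }\ell\in[L]\},\qquad
\{\sigma:\ b_\ell=f(\sigma_{<\ell})\text{ for all }\ell\in[L]\}.
\]
As in any game tree, two opposing strategies determine one play. Thus every row set meets every column set in exactly one site. Moreover, a fixed site belongs to the row set of a uniformly random strategy with probability $2^{-L}$, and likewise for the column set.

\begin{lemma}
\label{lem:tree}
Let $S_1,S_2,S_3$ be row or column sets of independent uniform strategies, with the type of each set fixed in advance. Then,
\begin{align}
\E\,(1+\delta)^{|S_1\cap S_2|}&\leq1+2\delta,&&0\leq\delta\leq\tfrac1{2L},\label{eq:two}\\
\E\,(1+\delta)^{|S_1\cap S_2\cap S_3|}&\leq1+\delta,&&0\leq\delta\leq2.\label{eq:three}
\end{align}
\end{lemma}

\begin{proof}
An intersection that involves both types has at most one element, and then the bounds are immediate. Consider $j\in\{2,3\}$ sets of the same type, and let $1+\delta_\ell$ be the expectation for a tree of depth $\ell$, so that $\delta_0=\delta$. The strategies agree at the root with probability $2^{1-j}$. In that event, the intersection is a disjoint union of two independent intersections of depth $\ell-1$, one for each value of the unconstrained bit. Otherwise, it is empty. Hence
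\[
\delta_\ell=2^{1-j}\bigl(2\delta_{\ell-1}+\delta_{\ell-1}^2\bigr).
\]
For $j=2$, induction gives $\delta_\ell\leq\delta+2\ell\delta^2\leq2\delta$ for all $\ell\leq L$. For $j=3$, we have $\delta_\ell\leq\delta_{\ell-1}$ whenever $\delta_{\ell-1}\leq2$.
\end{proof}

The {\em tree system} is defined as follows, with uniform distributions throughout.
\begin{itemize}
\item A point of the first space consists of a strategy and a label in $[q]^m$ for every site. It is {\em active} on the row set of its strategy.
\item A point of the second space consists of a label in $[m]\times[q]$ for every site. It is active at all sites.
\item A point of the third space consists of a strategy and a label in $[q]^m$ for every site. It is active on the column set of its strategy.
\item The weight of two points from different spaces is the product, over the sites where both are active, of the base weights of their labels.
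\end{itemize}
Let $\tau_1$ denote density in the tree system.

\begin{lemma}
\label{lem:system}
The tree system is triangle-free, and $\tau_1(F)\to1$ as $q\to\infty$ for every triangle-free pattern $F$ with at most $k$ vertices.
\end{lemma}

\begin{proof}\leavevmode
\begin{itemize}
\item Any three points, one from each space, are active at a common site. One of the three base weights at that site is zero, so the system is triangle-free.

\item Reveal the strategies of the vertices in $X\cup Z$. Let $S_v$ be the set where $v$ is active, and let $F_\sigma$ be the pattern induced on the vertices that are active at $\sigma$. Labels at different sites are independent, so
\begin{equation}
\label{eq:factor}
\tau_1(F)=\E\prod_\sigma\tau_0(F_\sigma)=\E[P_1P_2].
\end{equation}
Here $P_1$ is the product over the sites for which $F_\sigma$ has an edge between $X$ and $Z$, and $P_2$ is the product over the other sites.

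\item Each edge between $X$ and $Z$ appears at exactly one site, which is determined by the strategies of its endpoints. Thus $P_1$ has at most $k^2$ factors, and $P_1\leq\exp(O(L/q))$ by Item~3 of Lemma~\ref{lem:base}. By Item~1, $P_1=1$ unless a third vertex of $X\cup Z$ is active at the site of some such edge. This has probability at most $k^32^{-L}$. Therefore,
\begin{equation}
\label{eq:P1}
\E(P_1-1)^2\leq k^3\,2^{-L}\exp(O(L/q))\longrightarrow0.
\end{equation}

\item By Items~1 and~2 of Lemma~\ref{lem:base}, every factor of $P_2$ is at least~1, with equality if at most one vertex of $X\cup Z$ is active. It is at most $1+\alpha$ if two such vertices are active, and at most $1+\beta$ if more are active, where
\[
\alpha=O(q/m)=O\bigl(1/(qL)\bigr),\qquad\beta=O(q^{k-1}/m)=O(q^{-3}).
\]
Taking products over the pairs and the triples in $X\cup Z$ gives
\[
1\leq P_2\leq\prod_{\{u,v\}}(1+\alpha)^{|S_u\cap S_v|}\prod_{\{u,v,w\}}(1+\beta)^{|S_u\cap S_v\cap S_w|}.
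\]

\item Denote the at most $k^3$ factors on the right-hand side by $Q_i$. H\"older's inequality gives
\[
\E P_2^2\leq\prod_i\bigl(\E Q_i^{2k^3}\bigr)^{1/k^3}.
\]
We have $(1+\alpha)^{2k^3}=1+O(1/(qL))$ and $(1+\beta)^{2k^3}=1+O(q^{-3})$. Hence \eqref{eq:two} and \eqref{eq:three} apply for large $q$, and every expectation in the last product tends to~1. Since $P_2\geq1$,
\begin{equation}
\label{eq:P2}
\E(P_2-1)^2\leq\E P_2^2-1\longrightarrow0.
\end{equation}

\item By \eqref{eq:P1} and \eqref{eq:P2}, both $P_1$ and $P_2$ tend to~1 in $L^2$. The Cauchy--Schwarz inequality and \eqref{eq:factor} then give $\tau_1(F)\to1$.\qedhere
\end{itemize}
\end{proof}

\subsection{From systems to graphs}

To remove the tripartite structure, every point is given a color and a separate label for each triple of colors. Labels indexed by the cliques that are to be destroyed also appear in the covering construction of Hodkinson and Otto \cite{HO03}.

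\begin{lemma}
\label{lem:kernel}
For every $k\geq3$ and $\varepsilon>0$, there is a nonnegative kernel $U$ such that $\tau(K_3,U)=0$, and $|\tau(F,U)-1|\leq\varepsilon$ for all triangle-free graphs $F$ with at most $k$ vertices.
\end{lemma}

\begin{proof}
Fix an integer $N\geq\max\{3,2k^2/\varepsilon\}$. For each 3-element set $T\subseteq[N]$, take a copy of the tree system whose three spaces are indexed by the elements of $T$. A random point of $\Omega$ consists of a uniform color $i\in[N]$ and, independently for each $T\ni i$, a random point of the space indexed by $i$ in the copy for $T$.

Let $U$ vanish on pairs of points of the same color. For points of distinct colors, let $U$ be the product of their weights in the copies whose sets $T$ contain both colors. Three points of distinct colors have a zero weight in the copy indexed by these colors, so $\tau(K_3,U)=0$. By independence of the copies,
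\[
\tau(F,U)=N^{-v(F)}\sum_{\varphi}\prod_T\tau_1\bigl(F[\varphi^{-1}(T)]\bigr),
\]
where $\varphi$ ranges over the proper $N$-colorings of $F$, and the colors turn each induced subgraph into a pattern. By Lemma~\ref{lem:system}, as $q\to\infty$ this tends to the probability that a random $N$-coloring of $F$ is proper. That probability lies in $[1-\varepsilon/2,1]$, so any sufficiently large $q$ works.
\end{proof}

For $0<p\leq1/\max U$, let $\mathbb{G}(n,pU)$ be the following random graph on $[n]$. Draw independent points $x_1,\ldots,x_n\in\Omega$, and then join each pair $\{i,j\}$ independently with probability $pU(x_i,x_j)$. If $\tau(K_3,U)=0$, this graph is triangle-free with probability~1.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $k\geq3$, and take $U$ from Lemma~\ref{lem:kernel} with $\varepsilon=1/k$. Since $p_n\to0$, the graph $G=\mathbb{G}(n,p_nU)$ is defined for large $n$. For any graph $F$, an injective map $V(F)\to[n]$ is a homomorphism with probability $p_n^{e(F)}\tau(F,U)$, and there are $O(n^{v(F)-1})$ other maps. Since $p_n=n^{-o(1)}$,
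\[
\E\biggl[\frac{\hom(F,G)}{p_n^{e(F)}n^{v(F)}}\biggr]=\tau(F,U)+O\biggl(\frac1{np_n^{e(F)}}\biggr)\longrightarrow\tau(F,U).
\]
Applying this also to two disjoint copies of $F$ shows that the variance tends to zero. Hence there is $n_k$ such that, for every $n\geq n_k$, some triangle-free graph on $n$ vertices has normalized count within $2/k$ of~1 for all triangle-free $F$ with at most $k$ vertices. We may assume that $n_3<n_4<\cdots$. Choosing such a graph as $G_n$ for $n_k\leq n<n_{k+1}$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[The Range of Densities]
Both assumptions on $p_n$ are necessary. If $p_n$ is bounded away from zero along a subsequence, then \eqref{eq:main} for $K_2$ and $C_4$ forces triangles \cite{CGW89}. Furthermore, a graph of density $p$ satisfies $\hom(K_{2,t},G)\geq\hom(K_{1,t},G)\geq p^tn^{t+1}$. Thus \eqref{eq:main} implies that $np_n^t\geq1-o(1)$ for every $t$.
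\end{remark}

\begin{corollary}
\label{cor:drop}
Let $\cH$ be a family of nonbipartite graphs, and let $\cH_0$ consist of its triangle-free members. Then, $\gamma_{s,t}(\cH)=\gamma_{s,t}(\cH_0)$ for all $s,t\in\mathbb{N}$. If $\cH_0$ is empty, and in particular if $\cH=\{K_3\}$, then $\gamma_{s,t}(\cH)=1$.
\end{corollary}

\begin{proof}
By definition, $\gamma_{s,t}(\cH)\geq\gamma_{s,t}(\cH_0)$. Let $G$ be admissible for $\cH_0$, and let $G_n$ be as in Proposition~\ref{prop:main}. By \eqref{eq:main} for $K_2$ and $K_{s,t}$, we have $R(K_{s,t},G_n)\to1$. The tensor product satisfies $\hom(F,G\times G_n)=\hom(F,G)\hom(F,G_n)$ for every $F$. It is therefore admissible for $\cH$ when $n$ is large, and
\[
R(K_{s,t},G\times G_n)=R(K_{s,t},G)\,R(K_{s,t},G_n)\longrightarrow R(K_{s,t},G).
\]
This gives the opposite inequality. If $\cH_0$ is empty, then $G_n$ itself is admissible for large $n$.
\end{proof}

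\section{The improvement factor and the chromatic number}
\label{sec:rate}

It remains to treat families that have a triangle-free member.

\begin{proposition}
\label{prop:rate}
Let $\cH$ be a family of nonbipartite graphs that has a triangle-free member, and let $r+1$ be the least chromatic number of such a member. Then,
\[
\lim_{\min\{s,t\}\to\infty}\gamma_{s,t}(\cH)^{1/(st)}=\frac r{r-1}.
\]
\end{proposition}

The lower bound has to be uniform in the edge density. To that end, we approximate a kernel with bounded grid norms by one with boundedly many parts, in a sense that preserves the densities of triangle-free graphs.

\subsection{An entropy-based approximation}

The next proof again considers several neighbors of a random vertex. If the grid norms are bounded, then $k$ such neighbors have relative entropy $O(k)$ with respect to $k$ independent points. Any substantial pairwise dependence that is missed by a fine partition would cost relative entropy of order $k^2$.

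\begin{lemma}
\label{lem:approx}
There is an absolute constant $C$, and for each $k\geq4$ an integer $N(k)$, with the following property. Every nonnegative kernel $U$ with $\|U\|_{k,k}\leq2$ has a partition $\cP$ with at most $N(k)$ parts such that
\[
\tau(C_4,U-U_\cP)\leq Ck^{-1/4}.
\]
\end{lemma}

\begin{proof}
Implicit constants in this proof are absolute.
\begin{itemize}
\item Let $M\triangleq U+1$, $d(y)\triangleq\E_xM(x,y)\geq1$, and
\[
g(x,x')\triangleq\E_y[M(x,y)M(x',y)],\qquad c(x_1,\ldots,x_k)\triangleq\E_y\prod_{i=1}^kM(x_i,y).
\]
Expanding the products, and using Minkowski's inequality and \eqref{eq:monotone}, gives $\|g\|_{L^3}\leq9$ and $\|c\|_{L^2}\leq3^k$. In particular, $z\triangleq\E g=\E d^2$ lies in $[1,9]$.

\item The function
\[
f(x_1,\ldots,x_k)\triangleq\frac1z\,\E_y\biggl[d(y)^{2-k}\prod_{i=1}^kM(x_i,y)\biggr]
\]
is a probability density on $\Omega^k$, and each of its two-dimensional marginals is $g/z$. Since $f\leq c$, Jensen's inequality gives
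\begin{equation}
\label{eq:KL}
\E[f\log f]\leq\log\E f^2\leq k\log9.
\end{equation}

\item Let $T\triangleq k^{1/4}$ and $\phi\triangleq\min\{g,T\}/T$. Apply Proposition~\ref{prop:FK} to $\phi$ with $\varepsilon=2^{-k^2}$, which defines $\cP$ and $N(k)$. Put
\[
h\triangleq\phi-\phi_\cP,\qquad\eta\triangleq k^{-1/2},\qquad\Psi\triangleq\prod_{1\leq i<j\leq k}\bigl(1+\eta h(x_i,x_j)\bigr)>0.
\]
Since $|h|\leq1$, fixing all variables except the endpoints of one edge shows that $|\tau(J,h)|\leq2^{-k^2}$ for every nonempty graph $J$. Expanding $\Psi$ therefore gives $\E\Psi\leq2$.

\item It follows that
\begin{align}
\binom k2\Bigl(\frac\eta z\,\E[gh]-\eta^2\Bigr)&\leq\E[f\log\Psi]\label{eq:g1}\\
&\leq\E[f\log f]+\log\E\Psi\label{eq:g2}\\
&\leq k\log9+\log2,\label{eq:g3}
\end{align}
where \eqref{eq:g1} holds since $\log(1+u)\geq u-u^2$ for $|u|\leq\frac12$; \eqref{eq:g2} is the nonnegativity of the relative entropy of $f$ with respect to $\Psi/\E\Psi$; and \eqref{eq:g3} holds by \eqref{eq:KL}. Hence $\E[gh]\leq O(k^{-1/2})$.

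\item Writing $g=T\phi+(g-T)_+$, and using $g_\cP\geq0$, we obtain
\begin{equation}
\label{eq:L2}
\|g-g_\cP\|_{L^2}^2=\E[(g-g_\cP)g]\leq T\,\E[gh]+\frac{\E g^3}T\leq O(k^{-1/4}).
\end{equation}

\item Regard kernels as integral operators on $L^2(\Omega)$, so that $g=M^2$. For a kernel $D$, the number $\tau(C_4,D)^{1/4}$ is its Schatten norm $\|D\|_{S_4}$, and $\|D\|_{L^2}=\|D\|_{S_2}$. Let $P$ be the orthogonal projection onto the functions that are constant on the parts of $\cP$, and let $Q$ be the complementary projection. Then, $U-U_\cP=M-PMP=MQ+QMP$. Consequently,
\[
\tau(C_4,U-U_\cP)\leq16\|MQ\|_{S_4}^4=16\|QgQ\|_{S_2}^2\leq16\|g-g_\cP\|_{L^2}^2,
\]
where the last step uses $Qg_\cP Q=0$. Together with \eqref{eq:L2}, this proves the lemma.\qedhere
\end{itemize}
\end{proof}

\subsection{Counting triangle-free graphs}

Under boundedness assumptions, control of codegrees is known to give the random count of triangle-free graphs (see \cite{KRS04} and Section~3 of \cite{BR09}). We need a version of this principle that compares two kernels.

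\begin{lemma}
\label{lem:count}
Let $H$ be a nonempty triangle-free graph, and let $k\geq2\Delta(H)$. If $U,W$ are nonnegative kernels on $\Omega$ with $\|U\|_{k,k}\leq2$ and $\|W\|_{k,k}\leq2$, then
\[
|\tau(H,U)-\tau(H,W)|\leq e(H)\,4^{e(H)}\,\tau(C_4,U-W)^{1/4}.
\]
\end{lemma}

\begin{proof}
By telescoping, the difference is a sum of $e(H)$ terms. In each term, one edge $uv$ carries $D\triangleq U-W$, and every other edge carries $U$ or $W$. Let $S$ be the neighborhood of $u$, which is an independent set. The term equals $\E[a(x_S)b(x_S)]$, where $a$ is the product of the factors at $u$, averaged over $x_u$, and $b$ is the product of the other factors, averaged over the variables outside $S$.

The quantity $\E b^2$ is a density of the graph that consists of two copies of $H-u$ glued along $S$. This graph is simple and triangle-free, has maximum degree at most $k$, and has at most $2e(H)$ edges. By Proposition~\ref{prop:reverse} and \eqref{eq:monotone}, $\E b^2\leq4^{e(H)}$.

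For $w\in S$, let $g_w$ be the kernel of the operator square of the kernel on the edge $uw$. Then, $\|g_v\|_{L^2}^2=\tau(C_4,D)$, and
\[
\E a^2=\E\prod_{w\in S}g_w(x,x')\leq\tau(C_4,D)^{1/2}\,\biggl(\E\prod_{w\in S\setminus\{v\}}g_w(x,x')^2\biggr)^{1/2}\leq4^{e(H)}\,\tau(C_4,D)^{1/2},
\]
where the last step applies Proposition~\ref{prop:reverse} to $K_{2,2|S|-2}$. By the Cauchy--Schwarz inequality, the term is at most $4^{e(H)}\tau(C_4,D)^{1/4}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $\rho\triangleq\frac r{r-1}\in(1,2]$.
\begin{itemize}
\item The graph $K_r$ has density $1/\rho$, and it is admissible for the triangle-free members of $\cH$. By Corollary~\ref{cor:drop}, $\gamma_{s,t}(\cH)\leq R(K_{s,t},K_r)\leq\rho^{st}$.

\item For the lower bound, fix a triangle-free $H\in\cH$ with $\chi(H)=r+1$, and fix $\lambda\in(1,\rho)$. Choose $\varepsilon>0$ with $(1-\varepsilon)/\lambda\geq1/\rho+\varepsilon$, and take $\delta$ from Proposition~\ref{prop:ES}. Choose $k\geq\max\{4,2\Delta(H)\}$ with $e(H)4^{e(H)}(Ck^{-1/4})^{1/4}<\delta$, and let $\theta\triangleq\varepsilon^2/(16N(k))$. We show that every admissible $G$ satisfies
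\begin{equation}
\label{eq:goal}
R(K_{s,t},G)\geq\theta^{s+t}\lambda^{st}\qquad(s,t\geq k).
\end{equation}
Taking roots, and letting $s,t\to\infty$ and then $\lambda\to\rho$, will complete the proof.

\item Let $U\triangleq U_G$. If $\|U\|_{k,k}>2$, then \eqref{eq:goal} follows from \eqref{eq:monotone}. Otherwise, let $W\triangleq U_\cP$ with $\cP$ from Lemma~\ref{lem:approx}. Since $\tau(H,U)=0$, Lemma~\ref{lem:count} and \eqref{eq:step} give $\tau(H,W)<\delta$.

\item Let $B$ be the union of the parts of probability less than $\theta$, so that $\Pr(B)\leq\varepsilon^2/16$. Then,
\[
\E[W(x,y)\mathbf{1}_B(x)]=\E[U(x,y)\mathbf{1}_B(x)]\leq\Pr(B)^{1/2}\,\|U\|_{1,2}\leq\varepsilon/2.
\]
Let $W'$ be obtained from $W$ by setting it to zero on all pairs that meet $B$. Thus $\E W'\geq1-\varepsilon$. If $W'\leq\lambda$ everywhere, then Proposition~\ref{prop:ES} gives $\tau(H,W)\geq\tau(H,W'/\lambda)\geq\delta$, which is a contradiction.

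\item Hence there are two possibly equal parts $A_1,A_2$, each of probability at least $\theta$, such that the mean of $U$ on $A_1\times A_2$ exceeds $\lambda$. Restrict the two sides of $K_{s,t}$ to $A_1$ and $A_2$. This event has probability at least $\theta^{s+t}$. By the first inequality in \eqref{eq:monotone}, the conditional density is at least $\lambda^{st}$, which gives \eqref{eq:goal}.\qedhere
\end{itemize}
\end{proof}

\subsection{The onset of the improvement}

Proposition~\ref{prop:rate} concerns large $s$ and $t$, and such a restriction is unavoidable. The next result determines, within a factor of about~4, how large they must be in terms of the maximum degree for some gain to be guaranteed.

\begin{proposition}\leavevmode
\begin{enumerate}
\item For every nonbipartite triangle-free graph $H$, there is $c>0$ such that $\gamma_{s,t}(H)\geq(1+c)^{st}$ for all $s,t\geq2\Delta(H)$.
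\item For every $d\geq2$, there is a $d$-regular triangle-free graph $H$ with $\chi(H)=3$ such that $\gamma_{s,t}(H)=1$ for all $s,t<d/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For Item~1, let $k\triangleq2\Delta(H)$, and suppose that $U=U_G$ satisfies $\|U\|_{k,k}\leq1+c\leq2$ for some admissible $G$. The path $P_4$ with three edges satisfies $\tau(P_4,U)\geq1$, since trees satisfy Sidorenko's inequality \cite[Section~5.5]{Zhao23}. Expanding, and using $\E U=1$, gives
\[
\tau(C_4,U-1)=\tau(C_4,U)-4\tau(P_4,U)+4\tau(K_{1,2},U)-1\leq(1+c)^4+4(1+c)^2-5.
\]
If $c$ is small enough in terms of $H$, this contradicts Lemma~\ref{lem:count} with $W=1$. Hence $\|U_G\|_{k,k}>1+c$ for all admissible $G$, and \eqref{eq:monotone} gives Item~1.

For Item~2, let $H$ be the Andr\'asfai graph (see Chapter~6 of \cite{GR01}), which is the Cayley graph of $\mathbb{Z}_{3d-1}$ with connection set $\{1,4,\ldots,3d-2\}$. Coloring $0,\ldots,3d-2$ by residues modulo~3 is proper. The sums of three elements of the connection set are $3j$ for $j\in[3d-2]$, and these are exactly the nonzero elements of $\mathbb{Z}_{3d-1}$. Thus $H$ is triangle-free, and any two distinct vertices are joined by a walk of length~3. It follows that every homomorphism from $H$ to a triangle-free graph is injective. In particular, $\chi(H)=3$.

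Let $\ell\triangleq\max\{s,t\}<d/2$, and let $p\triangleq n^{-a}$ with $2/d<a<1/\ell$. Take $U$ from Lemma~\ref{lem:kernel} with $k=s+t+1$ and $\varepsilon\in(0,1)$, and consider the triangle-free graph $G=\mathbb{G}(n,pU)$ as $n\to\infty$.
\begin{itemize}
\item The expected number of injective homomorphisms from $H$ to $G$ is $O\bigl((np^{d/2})^{3d-1}\bigr)=o(1)$. By Chebyshev's inequality, the density of $G$ divided by $p$ tends to $\E U\geq1-\varepsilon$ in probability. Hence $G$ is admissible with probability tending to~1.
\item The homomorphisms from $K_{s,t}$ whose sides have images of sizes $i$ and $j$ contribute $O(n^{i+j}p^{ij})$ in expectation. Since $st-ij\leq\ell(s+t-i-j)$ and $np^\ell\to\infty$, this is $o(n^{s+t}p^{st})$ unless $(i,j)=(s,t)$. Therefore, $\E\hom(K_{s,t},G)\leq(1+\varepsilon+o(1))\,p^{st}n^{s+t}$.
\end{itemize}
By Markov's inequality, the count is at most $1+\varepsilon$ times its mean with probability at least $\varepsilon/(1+\varepsilon)$. Consequently, $\gamma_{s,t}(H)\leq(1+\varepsilon)^2(1-\varepsilon)^{-st}$, and letting $\varepsilon\to0$ proves Item~2.
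\end{proof}

In Proposition~\ref{prop:main}, the graph $F$ is fixed while the density tends to zero. In contrast, grid norms do control triangle counts if one of their parameters is allowed to grow like $\log(1/p)$, as in the work of Kelley, Lovett, and Meka \cite{KLM24}. The kernels of Section~\ref{sec:triangle} take values that are doubly exponential in $L$, so they leave a wide quantitative gap.

\begin{question}
How fast can $s=s(p)$ grow as $p\to0$ if there are to be triangle-free graphs $G$ of edge density $(1+o(1))p$ with $R(K_{s,s},G)\to1$?
\end{question}

\end{document}
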